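# A Short Convergence Proof for the Dynamically Adjusted Subspace Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the two convergence theorems of Huo, Wu, Xia and Yao for their subspace conjugate gradient method (DSCG). The objective is assumed to be bounded below and to have a Lipschitz gradient. One block-matrix estimate treats the two- and three-term directions together, and the R-linear rate for uniformly convex functions follows by adding two consecutive line search inequalities. The rate is explicit and needs no upper bound on the step sizes. As in the original proof, every accepted iterate must satisfy the nonmonotone decrease inequality, and the rate requires averaging weights bounded away from one. Two examples show that neither requirement can be deleted.

**Keywords:** subspace minimization; conjugate gradient method; nonmonotone line search; angle condition; R-linear convergence

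## 1. Introduction

Consider the problem of minimizing a smooth function $f:\mathbb R^n\to\mathbb R$, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. An accelerated conjugate gradient method produces iterates

$$x_{k+1}=x_k+\eta_k\alpha_kd_k,\qquad k\ge0, \tag{1}$$

from a direction $d_k$, a step size $\alpha_k>0$ and an acceleration factor $\eta_k>0$. Given $0<\delta<\sigma<1$, the line search of Zhang and Hager [1] requires

$$f(x_k+\alpha_kd_k)\le C_k+\delta\alpha_kg_k^Td_k,\qquad \nabla f(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{2}$$

The reference values $C_k$ are defined from weights $\tau_k\in[0,1]$ by

$$C_0=f_0,\quad Q_0=1,\quad Q_{k+1}=\tau_kQ_k+1,\quad C_{k+1}=\frac{\tau_kQ_kC_k+f_{k+1}}{Q_{k+1}}. \tag{3}$$

Yuan and Stoer [2] chose $d_k$ by minimizing a quadratic model over a plane. Andrei [3] and Li, Liu and Liu [4] worked with three-dimensional subspaces, while Dai and Kou [5] and Liu and Liu [6] used Barzilai–Borwein estimates for the unknown curvature. The DSCG method of Huo, Wu, Xia and Yao [7] belongs to this family and switches among four directions. Their Theorem 1 states that $\liminf\|g_k\|=0$ when $f$ is bounded below and $\nabla f$ is Lipschitz. Their Theorem 2 gives an R-linear rate when, in addition, $f$ is uniformly convex, the step sizes are bounded and $\tau_{\max}<1$. The proof uses six lemmas, entrywise estimates of a $3\times3$ inverse, and an argument by contradiction along subsequences.

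We prove both theorems from two lemmas and remove the bound on the step sizes. Two points in the formulation of [7] must be read as they are used in its proofs.

- The accepted point, after any acceleration, satisfies
$$f_{k+1}\le C_k+\delta\alpha_kg_k^Td_k. \tag{4}$$
This is inequality (50) of [7]. It is automatic when $\eta_k=1$, but the printed algorithm does not test it after accelerating.
- The hypothesis $\tau_{\max}<1$ means $\tau_k\le\tau_{\max}<1$ in (3). The recursion is printed in [7] only with $\tau_k=1$, but the proof of its Theorem 2 takes the bound $Q_k\le1/(1-\tau_{\max})$ from [1]. Our Theorem 1 allows all weights in $[0,1]$.

The closest earlier arguments are the following. Lapucci, Liuzzi, Lucidi and Sciandrone [8, Proposition 5] normalize the spanning vectors of a two-dimensional model and derive direction estimates from assumed eigenvalue bounds. We use the same normalization and a similar final step, and we derive the required matrix bounds from the DSCG tests. Lemma 2 and its use in Theorem 1 are the standard argument of [1]. The rate proof in [1, Theorem 3.1] bounds $\|g_{k+1}\|$ by a multiple of $\|g_k\|$, using bounded steps, and then distinguishes two cases. We replace it by a direct estimate of $C_k-C_{k+2}$. Differences of reference values over several steps also appear in the more general and longer Kurdyka–Łojasiewicz analysis of Qian, Tao, Pan and Qi [9].

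Section 2 fixes the notation. Section 3 recalls the method and proves the theorems. Section 4 gives the two examples, and Section 5 compares the proofs.

## 2. Preliminary

Norms are Euclidean. When discussing $d_{k+1}$, we abbreviate

$$g=g_{k+1},\qquad s=x_{k+1}-x_k,\qquad y=g_{k+1}-g_k,\qquad y^*=y+\frac{\max\{z_k,0\}}{\|s\|^2}\,s,$$

where $z_k=2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts$. In particular, $s^Ty^*\ge s^Ty$.

The method has constants $\zeta_1,\zeta_2>0$, $\zeta_3\in[0,1)$ and $\nu\in(0,1)$, and an adaptive parameter $\xi_k\in[1.2,1.75]$ whose update rule plays no role here. In [7], $\nu$ and $\xi_k$ are called $\rho_0$ and $\zeta_k$.

Both subspace directions of DSCG have the form

$$d_{k+1}=Vu,\qquad Du=-V^Tg,\qquad D=\begin{pmatrix}\rho&v^T\\ v&A\end{pmatrix}, \tag{5}$$

where the first column of $V$ is $g$ and

$$\rho=\xi_k\max\{h,N\},\qquad h=v^TA^{-1}v. \tag{6}$$

They differ only in the data $V,A,v,N$, which are listed next.

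## 3. The Method and Its Convergence

### 3.1. Direction Selection

**Case I: three terms.** Let $\rho_k$ be the method's estimate of the curvature along $g_k$. Any value passing the tests below is allowed. Put $K=4\|y^*\|^4\|g_k\|^2/\big(\rho_k(s^Ty^*)^2\big)$, and use (5) and (6) with

$$V=(g,\ s,\ g_k),\qquad A=\begin{pmatrix}s^Ty^*&g_k^Ty^*\\ g_k^Ty^*&\rho_k\end{pmatrix},$$

$$v=\begin{pmatrix}g^Ty^*\\ \xi_k\,g^Tg_k\,\|y\|^2/s^Ty\end{pmatrix},\qquad N=\|g\|^2\max\Big\{\frac{\|y^*\|^2}{s^Ty^*},\,K\Big\}.$$

These are formulas (9)–(15) of [7], whose $h_k$ is $v^TA^{-1}v$ written out. (We read its undefined symbol $g_k^*$ as $g_k$.) The direction is admissible if

$$\zeta_1\le\frac{s^Ty}{\|s\|^2}\le\frac{\|y^*\|^2}{s^Ty^*}\le\zeta_2 \tag{7}$$

and

$$1-\frac{(g_k^Ty^*)^2}{\rho_k\,s^Ty^*}\ge\nu,\qquad \frac{\rho_k}{\|g_k\|^2}\ge\zeta_1,\qquad K\le\zeta_2. \tag{8}$$

**Case II: two terms.** There are two choices.

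(a) If (7) holds, one may use (5) and (6) with

$$V=(g,\ s),\qquad A=s^Ty^*,\qquad v=g^Ty^*,\qquad N=\frac{\|g\|^2\|y^*\|^2}{s^Ty^*}.$$

Here $h\le N$ by the Cauchy–Schwarz inequality, so $\rho=\xi_kN$, as prescribed in [7].

(b) If

$$\frac{s^Ty}{\|s\|^2}\ge\zeta_1,\qquad \frac{\|g\|\|d_k\|}{d_k^Ty}\le\zeta_3,\qquad \frac{|(g^Ty)(g^Td_k)|}{d_k^Ty\,\|g\|^2}\le\zeta_3, \tag{9}$$

one may take $d_{k+1}=-g+\beta d_k$, where $\beta$ is the larger of $\beta^{HS}=g^Ty/d_k^Ty$ and $\beta^{DY}=\|g\|^2/d_k^Ty$.

**Case III: one term.** The direction $d_{k+1}=-g$ is always admissible.

### 3.2. Description of the DSCG Algorithm

**Algorithm 1.**

- Step 1: Choose $x_0$, and set $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.
- Step 2: Find $\alpha_k>0$ satisfying (2).
- Step 3: Form $x_{k+1}$ by (1), with any $\eta_k>0$ for which (4) holds. Update $Q_{k+1}$ and $C_{k+1}$ by (3). Stop if $g_{k+1}=0$.
- Step 4: Choose any admissible $d_{k+1}$ from Section 3.1, increase $k$ by one and return to Step 2.

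Step 4 covers every order of testing the cases, including the order in [7]. In Step 3, one can try Andrei's factor [10], used in [7],

$$\eta_k=\frac{-g_k^Td_k}{\big(\nabla f(x_k+\alpha_kd_k)-g_k\big)^Td_k}, \tag{10}$$

and fall back on $\eta_k=1$ if (4) fails.

### 3.3. Convergence Analysis

The following assumptions, which are those of [7], hold throughout this subsection.

**Assumption 1.** The function $f$ is continuously differentiable and bounded below.

**Assumption 2.** The gradient $\nabla f$ is Lipschitz on $\mathbb R^n$ with constant $L>0$.

The only property of the directions that we need is an angle condition.

**Lemma 1.** *The directions of Algorithm 1 are well defined, and there is a constant $c>0$ such that, for every $k$,*

$$-g_k^Td_k\ge c\,\|g_k\|\|d_k\|>0. \tag{11}$$

**Proof.** For steepest descent directions, including $d_0$, any $c\le1$ works. Consider $d=d_{k+1}$ in the other cases. By induction $d_k\neq0$, so $g$, $s$ and $g_k$ are nonzero.

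*Cases I and II(a).* Let $S$ be the diagonal matrix of the column norms of $V$. Replace $V,D,u,N$ by $VS^{-1}$, $S^{-1}DS^{-1}$, $Su$, $N/\|g\|^2$, keeping the same letters. This divides $\rho$ and $h$ by $\|g\|^2$, so it preserves (5), (6) and $d$. The columns of $V$ are now unit vectors.

By (7) and, in Case I, (8), we have $\zeta_1\le N\le\zeta_2$, and the diagonal entries of $A$ are at least $\zeta_1$. In Case I we also have $\det A\ge\nu A_{11}A_{22}$, so $A$ is positive definite and

$$\lambda_{\min}(A)\ge\frac{\det A}{\operatorname{tr}A}\ge\frac{\nu}{1/A_{11}+1/A_{22}}\ge m:=\frac{\nu\zeta_1}{2}.$$

In Case II(a), simply $A\ge\zeta_1\ge m$. The entries of $v$ (only the first in Case II(a)) satisfy

$$|v_1|\le\frac{\|y^*\|}{\|s\|}\le\frac{\|y^*\|^2}{s^Ty^*}\le\zeta_2,\qquad |v_2|\le\frac{2\|y\|^2}{s^Ty}\le\frac{2L^2}{\zeta_1}.$$

Since $h\le\|v\|^2/m$, formula (6) gives

$$m\le\rho\le R:=2\max\Big\{\frac{\zeta_2^2+4L^4/\zeta_1^2}{m},\ \zeta_2\Big\},\qquad h\le\frac56\rho\le\Big(\frac{11}{12}\Big)^2\rho.$$

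For any vector $p=(t,z)$, partitioned like $D$, the Cauchy–Schwarz inequality yields

$$2|t\,v^Tz|\le2|t|\sqrt{h\;z^TAz}\le\tfrac{11}{12}\big(\rho t^2+z^TAz\big).$$

Therefore

$$p^TDp\ge\tfrac1{12}\big(\rho t^2+z^TAz\big)\ge\tfrac m{12}\|p\|^2. \tag{12}$$

Thus $D$ is positive definite and $d$ is well defined.

Put $q=-g^Td=u^TDu$. The first row of the system in (5) reads $e_1^TDu=-\|g\|$. The Cauchy–Schwarz inequality for the inner product defined by $D$, and then (12), give

$$\|g\|^2\le(e_1^TDe_1)(u^TDu)\le Rq,\qquad \|d\|^2\le3\|u\|^2\le\frac{36q}{m}.$$

Hence $q>0$, and multiplying the two bounds gives $q\ge\frac16\sqrt{m/R}\,\|g\|\|d\|$.

*Case II(b).* Since $s$ is a positive multiple of $d_k$, the tests (9) give $d_k^Ty>0$ and $|\beta g^Td_k|\le\zeta_3\|g\|^2$ for either value of $\beta$. They also give

$$\|\beta^{DY}d_k\|\le\|g\|,\qquad \|\beta^{HS}d_k\|\le\frac{\|g\|\|y\|\|s\|}{s^Ty}\le\frac L{\zeta_1}\|g\|.$$

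So $-g^Td\ge(1-\zeta_3)\|g\|^2$ and $\|d\|\le(2+L/\zeta_1)\|g\|$.

In all cases, (11) holds with $c=\min\big\{\frac16\sqrt{m/R},\ (1-\zeta_3)/(2+L/\zeta_1)\big\}$. $\square$

**Lemma 2.** *Let $r_k=C_k-f_{k+1}$ and $\kappa=\delta(1-\sigma)c^2/L$. Then*

$$r_k\ge\kappa\|g_k\|^2,\qquad C_k-C_{k+1}=\frac{r_k}{Q_{k+1}},\qquad f_k\le C_k. \tag{13}$$

**Proof.** The second inequality in (2) and Assumption 2 give

$$(1-\sigma)(-g_k^Td_k)\le\big(\nabla f(x_k+\alpha_kd_k)-g_k\big)^Td_k\le L\alpha_k\|d_k\|^2.$$

Hence, by (4) and (11),

$$r_k\ge\delta\alpha_k(-g_k^Td_k)\ge\frac{\delta(1-\sigma)}L\,\frac{(g_k^Td_k)^2}{\|d_k\|^2}\ge\kappa\|g_k\|^2.$$

The identity in (13) is a rearrangement of (3). Since $Q_{k+1}\ge1$, it gives $C_{k+1}\ge C_k-r_k=f_{k+1}$, and $C_0=f_0$ by definition. $\square$

In particular, Step 2 can always be carried out. Under Assumption 1 an ordinary Wolfe step exists along every descent direction [11, Lemma 3.1], and it satisfies (2) because $f_k\le C_k$.

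**Theorem 1.** *Let Assumptions 1 and 2 hold, and run Algorithm 1, which enforces (4), with any weights $\tau_k\in[0,1]$. Then either it stops at a stationary point or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Suppose that it does not stop. Since $Q_{k+1}\le k+2$, Lemma 2 gives

$$\kappa\sum_{k\ge0}\frac{\|g_k\|^2}{k+2}\le\sum_{k\ge0}(C_k-C_{k+1})\le f_0-\inf f<\infty.$$

The claim follows because the harmonic series diverges. $\square$

As in [1,7], uniform (strong) convexity means that, for some $\mu>0$ and all $x,x'$,

$$f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\frac\mu2\|x'-x\|^2.$$

Write $f^*=\min f$. Minimizing each side over $x'$ gives the familiar Polyak–Łojasiewicz inequality

$$\|\nabla f(x)\|^2\ge2\mu\big(f(x)-f^*\big). \tag{14}$$

**Theorem 2.** *In the setting of Theorem 1, suppose also that $f$ is uniformly convex and that $\tau_k\le\tau_{\max}<1$ for all $k$. Then every iterate satisfies*

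$$f_k-f^*\le\theta^k(f_0-f^*),$$

*where $\theta=\sqrt{1-(1-\tau_{\max})a}\in(0,1)$ and $a=\min\{1/2,\,2\mu\kappa\}$.*

**Proof.** By (13) and (14), $r_k\ge a(f_k-f^*)$ for every $k$. Also $r_k\ge ar_k$, so

$$r_k+r_{k+1}\ge a(C_k-f_{k+1})+a(f_{k+1}-f^*)=a(C_k-f^*).$$

Put $E_k=C_k-f^*\ge0$. Since $Q_k\le\sum_{j\ge0}\tau_{\max}^j=1/(1-\tau_{\max})$, the identity in (13) gives

$$E_k-E_{k+2}\ge(1-\tau_{\max})(r_k+r_{k+1})\ge(1-\theta^2)E_k. \tag{15}$$

Likewise, $E_0-E_1\ge(1-\tau_{\max})r_0\ge(1-\theta^2)E_0$, because $C_0=f_0$. Thus $E_1\le\theta E_0$ and $E_{k+2}\le\theta^2E_k$. By induction, $f_k-f^*\le E_k\le\theta^kE_0$. $\square$

## 4. Examples

Both examples have $n=1$, $\delta=0.1$, $\sigma=0.8$ and $\zeta_1\le1\le\zeta_2$, in agreement with the parameter values in [7]. In both, $y^*=y=s$ at every step. Hence (7) holds, and Case II(a) gives $u=(0,-g/s)^T$. The direction is therefore $d_{k+1}=-g$, the same as in Case III.

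### 4.1. Acceleration without Condition (4)

Let $f$ be the even function with $f(0)=0$ and

$$f'(x)=\begin{cases}3x/2,&|x|\le1/2,\\ (x+\operatorname{sign}x)/2,&|x|\ge1/2.\end{cases}$$

It is uniformly convex and satisfies Assumptions 1 and 2. From $x_0=1$ and $d_0=-1$, the step $\alpha_0=1/2$ satisfies (2), since

$$f(1)-f(1/2)=\tfrac7{16}\ge\tfrac1{20},\qquad f'(1/2)\,d_0=-\tfrac34\ge-0.8.$$

Formula (10) gives $\eta_0=4$. If this factor is accepted without testing (4), then $x_1=-1$ and $C_1=f(1)$, whatever the weight. By symmetry the step can be repeated, so that $x_k=(-1)^k$ and $|g_k|=1$ for all $k$. Both theorems therefore fail if (4) is deleted.

### 4.2. Weights Equal to One

Take $f(x)=x^2/2$, $x_0=1$, $\tau_k=\eta_k=1$ and $\alpha_k=1+\frac{k+1}{k+2}<2$. Then $x_k=(-1)^k/(k+1)$. The second inequality in (2) holds because $g_{k+1}d_k>0$. The first holds because $(k+2)^2\ge4(k+1)$ and $C_k$ is the mean of $f_0,\dots,f_k$:

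$$f_{k+1}+\delta\alpha_kx_k^2\le\frac1{2(k+2)^2}+\frac1{5(k+1)^2}\le\frac{1/8+1/5}{k+1}<\frac{f_0}{k+1}\le C_k.$$

However, $f_k=1/\big(2(k+1)^2\big)$ does not converge R-linearly. So the hypothesis $\tau_{\max}<1$ cannot be deleted from Theorem 2, even when the step sizes are bounded.

## 5. Conclusions and Discussion

We have proved both convergence theorems of [7] under the conditions used in their original proofs, apart from the step size bound, which is unnecessary. There are two simplifications.

First, rule (6) keeps $\rho$ above $v^TA^{-1}v$ by a fixed factor. This gives (12) for both subspace directions at once, so Lemma 1 takes the place of Lemmas 1, 2, 3 and 6 of [7] without computing any entry of $D^{-1}$.

Second, the value $f_{k+1}$ cancels in the lower bound for $r_k+r_{k+1}$. The resulting estimate (15) needs neither the comparison of consecutive gradients used in [1,7], nor the case distinction of [1], nor the subsequences of [7].

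Convexity enters only through (14), so Theorem 2 remains valid with that inequality in place of uniform convexity. The proofs of both theorems also apply unchanged to any other directions that satisfy (11).
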